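# Stage-wise Constraints without Star-Convexity: Minimax Rates for Nonlinear Contextual Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits and episodic reinforcement learning in which, with high probability, every action must have unknown cost at most a threshold $\tau$. Existing $\sqrt T$ guarantees for binding constraints rely on moving an action continuously toward a known safe one. We allow arbitrary action sets and any cost class of bounded eluder dimension, and we compete with the best safely reachable policy. The minimax regret turns out to be governed by the shadow price $\kappa$, the rate at which value is lost when the threshold is tightened. It is of order $\min\{(\kappa T)^{2/3},T\}$ at the worst threshold. Outside a small set of thresholds it is of order $\min\{\sqrt{\kappa T},T^{2/3}\}$. With $L$ contexts or states no bound on $\kappa$ is needed, and the latter rate holds with $L$ in place of $\kappa$. Upper and lower bounds match up to logarithms and polynomial factors in the complexity parameters. All the upper bounds come from one rule, which adds the squared width of the cost confidence interval to the reward. In reinforcement learning, for given $\kappa$, the extra regret due to safety has no polynomial dependence on the horizon or the number of states.

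**Keywords:** contextual bandits, reinforcement learning, constraints, safety, eluder dimension

## 1. Introduction

In a *contextual bandit*, an agent is repeatedly shown a set of actions, takes one, and observes a noisy reward. Many applications attach a second unknown signal to each action, such as the toxicity of a treatment. A *stage-wise constraint* requires the mean of this cost to stay below a threshold $\tau$ in every round, including the rounds spent exploring.

Pacchiano, Ghavamzadeh and Bartlett (2025) solve this problem when rewards and costs are linear and the action sets are star-convex around a safe action. Their algorithm plays only actions that it has certified as safe, and compensates with an enlarged exploration bonus. The analysis shrinks the optimal action toward the safe one. Star-convexity makes the shrunken action available, and linearity makes it informative about the optimal one. For nonlinear costs they enforce the constraint only on average over a randomized policy. They explain that the per-action guarantee does not extend, because some feasible actions can never be explored safely, and they close by pointing to reinforcement learning (RL).

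This obstruction is real, but it concerns *which* actions can be learned. It leaves open *how fast* the others can be learned. We answer that question, for contextual bandits and for RL, with neither linearity nor star-convexity.

The main idea is to use the eluder dimension along the threshold axis as well as along time. As the threshold rises, the set of feasible actions with a given reward or better grows. This growth can only a few times bring in an action whose cost cannot be extrapolated from slightly cheaper members of the set. At most thresholds, therefore, the optimal action can be certified by playing other actions that are both safe and nearly optimal. These take over the role of the shrunken action.

Section 2 defines the problem and Section 3 compares our results with earlier work. Section 4 treats contextual bandits and states the lower bounds. Section 5 treats RL, where a further argument is needed because the visited states depend on the threshold.

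## 2. Problem Formulation

**Notation.** The letter $C$ denotes absolute constants, and $\widetilde{\mathcal O}$ hides powers of $\log T$. For a set $N$ of thresholds, $|N|$ is the Lebesgue measure of $N\cap[0,1]$. We take $T\ge4$ and $\delta\le1/2$. As usual, we assume that the optimizers used by the algorithms exist and that all quantities involved are measurable.

Let $\mathcal X$ be any set. A context $z$ specifies an action set $\mathcal A_z\subseteq\mathcal X$. The contexts $z_1,\dots,z_T$ are arbitrary but fixed in advance, independently of $\tau$. In round $t$ the agent sees $z_t$, takes $X_t\in\mathcal A_{z_t}$, and observes $\theta_*(X_t)+\xi^r_t$ and $\mu_*(X_t)+\xi^c_t$. It is *$\delta$-safe* if, with probability at least $1-\delta$, $\mu_*(X_t)\le\tau$ for all $t$.

**Assumption 1 (sub-Gaussian noise).** Given the past and $X_t$, both noise terms are centered and 1-sub-Gaussian.

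**Assumption 2 (realizability).** We have $\theta_*\in\mathcal G_r$ and $\mu_*\in\mathcal G_c$ for known classes of functions $\mathcal X\to[0,1]$.

**Assumption 3 (safe actions).** Each context comes with a known nonempty set $\mathcal A^0_z\subseteq\mathcal A_z$ of *seeds*, on which $\mu_*\le c_0$. The threshold lies in $[c_0,1]$.

**Definition 4 (eluder dimension; Russo and Van Roy, 2013).** For a class $\mathcal H$, let $\dim(\mathcal H,\varepsilon)$ be the largest $n$ for which there are $\varepsilon'\ge\varepsilon$, points $x_1,\dots,x_n$ and $h_1,\dots,h_n\in\mathcal H$ with
$$\sum_{i<k}h_k(x_i)^2\le\varepsilon'^2\quad\text{and}\quad|h_k(x_k)|>\varepsilon'\qquad\text{for all }k.$$
We write $d=\max\{1,\dim(\mathcal G_c-\mathcal G_c,1/T)\}$, and define $d_r$ from $\mathcal G_r$ in the same way.

The benchmark must exclude actions about which nothing can be learned safely, such as the arms of an unstructured bandit. We adapt the reachability notion of Sui et al. (2015).

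**Definition 5 (reachable actions).** A set $S$ with $\mathcal A_z^0\subseteq S\subseteq\mathcal A_z$ is *$(\varepsilon,s)$-closed* if it contains every $x\in\mathcal A_z$ such that
$$\mu(x)\le s\quad\text{for all }\mu\in\mathcal G_c\text{ with }\sup_S|\mu-\mu_*|\le\varepsilon .$$
Fix $K\ge1$. The set $\mathcal B_z(s)$ consists of the seeds, together with all $x$ that satisfy $\mu_*(x)\le s$ and lie in every $(\varepsilon,s+K\varepsilon)$-closed set for every $\varepsilon\ge1/T$.

A closed set is one that cannot be enlarged by knowing the cost on it to accuracy $\varepsilon$. A set that is closed at one level is closed at all lower levels, so $\mathcal B_z(s)$ is nondecreasing in $s\in\mathbb R$. We define
$$V_z(s)=\sup_{x\in\mathcal B_z(s)}\theta_*(x),\qquad \mathcal R(T,\tau)=\sum_{t=1}^T\big[V_{z_t}(\tau)-\theta_*(X_t)\big].$$

**Definition 6 (shadow price).** With $z$ ranging over the contexts that occur,
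$$\kappa(\tau)=\sup_z\ \sup_{s<\tau}\ \frac{V_z(\tau)-V_z(s)}{\tau-s}.$$

The next proposition, proved in Appendix A, identifies the benchmark in the main cases.

**Proposition 7.**

1. If $\mathcal G_c$ is equicontinuous for some topology on $\mathcal A_z$ and $K\ge2$, then $\mathcal B_z(s)$ contains every connected subset of $\{x\in\mathcal A_z:\mu_*(x)\le s\}$ that contains a seed.
2. If $\sup_{\mathcal A_z}|\mu-\mu_*|\le K\sup_{\mathcal A^0_z}|\mu-\mu_*|$ for all $\mu\in\mathcal G_c$, then $\mathcal B_z(s)$ contains every action of cost at most $s$. For linear costs, this holds when each action is a linear combination of seeds with coefficients of $\ell_1$-norm at most $K$.
3. In the bounded linear model with action sets star-convex around a seed of reward $r_0$ and cost $c_0<\tau$, all feasible actions are reachable with $K=2$, and $\kappa(\tau)\le\frac{1-r_0}{\tau-c_0}$.

Thus the hardness ratio of Pacchiano et al. (2025) is an upper bound on the shadow price.

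We use two facts about a nondecreasing function $V:\mathbb R\to[0,1]$. For $u,a>0$,
$$\int_0^1[V(\tau)-V(\tau-u)]\,d\tau\le u, \tag{1}$$
$$\Big|\Big\{\tau:\sup_{s<\tau}\frac{V(\tau)-V(s)}{\tau-s}>a\Big\}\Big|\le\frac2a. \tag{2}$$
The first follows by a change of variables. The second is the Hardy–Littlewood weak-type inequality for the measure $dV$.

## 3. Related Work

Amani et al. (2019) proved a $T^{2/3}$ bound for safe linear bandits on convex sets. The optimism–pessimism principle of Pacchiano et al. (2021, 2025), on which our algorithms are built, gives $\sqrt T$ regret. So do the methods of Hutchinson et al. (2024) and Gangrade and Saligrama (2025). For per-action safety, these results assume convex or star-convex action sets.

Nonlinear results retain a way to move continuously toward safety. Losalka and Scarlett (2024) assume that the cost grows at a known minimum rate along one coordinate. Dragazis and Pacchiano (2026) allow eluder classes over the context, but the action is a scalar dose with a known response curve. Sridharan and Yoo (2024) treat general classes. Their bound contains an additional complexity term, which they control for linear and generalized linear constraints by scaling actions.

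In RL with per-step constraints, Amani et al. (2021) and Shi et al. (2023) use linear models with star-convexity. Roknilamouki et al. (2025) weaken the geometry to a local condition: a ball around the safe action, and segments pointing toward it from all actions near the boundary.

Several of our tools have precedents. Trading regret against squared error is central to the decision-estimation coefficient (Foster et al., 2021a). The sampling step in Lemma 18 resembles bounds on the disagreement coefficient by the eluder dimension (Foster et al., 2021b). Discarding a small set of thresholds is a one-parameter form of smoothed analysis (Spielman and Teng, 2004).

### 3.1 A Summary of our Results

The table gives the minimax regret of $(1/T)$-safe algorithms. "Typical" means outside a set of thresholds of measure $\eta$, for a fixed $\eta<1/8$. This set depends on the instance and on $T$, but not on the noise.

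| Assumption | Worst threshold | Typical threshold |
|---|---|---|
| $\kappa(\tau)\le\kappa$, where $\kappa\ge2$ | $\min\{(\kappa T)^{2/3},T\}$ | $\min\{\sqrt{\kappa T},T^{2/3}\}$ |
| $L$ contexts or states | $T$ | $\min\{\sqrt{LT},T^{2/3}\}$ |
| Neither | $T$ | $T^{2/3}$ |

Each entry is both an upper and a lower bound, up to logarithms and polynomial factors in $K$ and the complexities of the classes. In RL one adds the regret of learning the dynamics.

Our bounds do not supersede the results above within their own settings. Those hold at every threshold and have better powers of $d$, and some of the RL results are model-free, whereas ours is model-based.

## 4. Contextual Bandits with Arbitrary Action Sets

### 4.1 Algorithm

Let $\widehat\mu_t\in\mathcal G_c$ be the least-squares estimate from the data before round $t$, and set
$$\mathcal C^c_t=\Big\{\mu\in\mathcal G_c:\sum_{i<t}(\mu(X_i)-\widehat\mu_t(X_i))^2\le\beta\Big\}.$$
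Define $\mathcal C_t^r\subseteq\mathcal G_r$ in the same way.

**Lemma 8 (Russo and Van Roy, 2013, Proposition 2).** Suppose that at most $n$ observations are made and that both classes have sup-norm $(1/n)$-covers of size $\mathcal N$. For $\beta=C\log(n\mathcal N/\delta)\ge1$, the event $\mathcal E$ that $\theta_*\in\mathcal C^r_t$ and $\mu_*\in\mathcal C^c_t$ for all $t$ has probability at least $1-\delta$.

Given $\mathcal C\subseteq\mathcal G_c$, the *width* of an action is $w(x)=\sup_{\mu,\mu'\in\mathcal C}|\mu(x)-\mu'(x)|$. An action is *certified* if it is a seed or if $\sup_{\mu\in\mathcal C}\mu(x)\le\tau$. We write $w_t$ for the width under $\mathcal C_t^c$.

> **Algorithm 1: Squared-Bonus Optimism–Pessimism (SOP)**
>
> **Input:** threshold $\tau$ and scaling parameter $\alpha\in[2,T]$. For $t=1,\dots,T$:
>
> 1. Observe $z_t$ and form $\mathcal C^r_t$ and $\mathcal C^c_t$.
> 2. Among the actions of $\mathcal A_{z_t}$ certified by $\mathcal C^c_t$, take a maximizer $X_t$ of
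> $$\widetilde V_t(x)=\sup_{\theta\in\mathcal C^r_t}\theta(x)+\alpha\,w_t(x)^2 .$$

On $\mathcal E$ all certified actions are feasible. Hence SOP is $\delta$-safe at *every* threshold and for every $\alpha$.

### 4.2 Regret Analysis

We split the regret as
$$\mathcal R(T,\tau)=\underbrace{\sum_t\big[V_{z_t}(\tau)-\widetilde V_t(X_t)\big]}_{\text{(I)}}+\underbrace{\sum_t\big[\widetilde V_t(X_t)-\theta_*(X_t)\big]}_{\text{(II)}}.$$

**Bounding (II).** We use the following standard lemma, whose proof is recalled in Appendix A.

**Lemma 9 (after Russo and Van Roy, 2013, Proposition 3).** Let $\mathcal H$ be $[-1,1]$-valued, $D=\max\{1,\dim(\mathcal H,1/T)\}$, $b\ge1$ and $n\le T$. If $h_t\in\mathcal H$ and $\sum_{i<t}h_t(x_i)^2\le b$ for all $t\le n$, then
$$\sum_{t\le n}h_t(x_t)^2\le CbD\log T,\qquad\sum_{t\le n}|h_t(x_t)|\le C\sqrt{bDT}.$$

The difference of two members of a confidence set satisfies the hypothesis with $b=4\beta$. Therefore, on $\mathcal E$,
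$$\text{(II)}\le C\sqrt{d_r\beta T}+C\alpha d\beta\log T. \tag{3}$$

**Bounding (I).** Suppose $\mu_*\in\mathcal C$, and let $S$ be the set of certified actions in context $z$. There are two ways to show that an action is in $S$.

- **(C1)** If $x\in\mathcal B_z(\tau-u)$ and $w(x)\le u$, then $x\in S$.
- **(C2)** If $w\le\varepsilon$ on $S$, with $\varepsilon\ge1/T$, then $\mathcal B_z(\tau-K\varepsilon)\subseteq S$.

The first is immediate. For the second, every $\mu\in\mathcal C$ is within $\varepsilon$ of $\mu_*$ on $S$, so $S$ is $(\varepsilon,\tau)$-closed.

The next lemma replaces star-convexity. Its exceptional set does not depend on $\mathcal C$. This is essential, because the data collected by the algorithm depend on $\tau$.

**Lemma 10 (transfer across thresholds).** Let $(E(s))_{s\in\mathbb R}$ be a nondecreasing family of subsets of $\mathcal X$, and let $u>0$ and $\lambda\ge1/T$. There is a Borel set $N$ with $|N|\le2du$ such that, for all $\tau\notin N$ and all $\mathcal C\subseteq\mathcal G_c$,
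$$w\le\lambda/\sqrt d\ \text{ on }E(\tau-u)\quad\Longrightarrow\quad w\le\lambda\ \text{ on }E(\tau).$$

*Proof.* Call $\tau$ bad if the implication fails for some $\mathcal C$. Suppose that $\tau_1<\dots<\tau_{d+1}$ are bad and at least $u$ apart. For each $k$ there are $x_k\in E(\tau_k)$ and $h_k\in\mathcal G_c-\mathcal G_c$ with $|h_k(x_k)|>\lambda$ and $|h_k|\le\lambda/\sqrt d$ on $E(\tau_k-u)$. That set contains $x_1,\dots,x_{k-1}$, so $\sum_{i<k}h_k(x_i)^2\le\lambda^2$. This contradicts the definition of $d$.

A maximal $u$-separated set of bad thresholds thus has at most $d$ points. Let $N$ be its $u$-neighborhood. ∎

We apply the lemma at every scale of suboptimality.

**Lemma 11 (optimism).** For each context $z$ there is a Borel function $m_z:[0,1]\to(0,\infty)$ with
$$\int_0^1m_z\le\frac{C(d^2\log T+dK^2)}{\alpha}$$
such that, for all $\tau$ and all $\mathcal C\ni\mu_*$, the quantity $M=\sup_{x\in S}[\theta_*(x)+\alpha w(x)^2]$ satisfies
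$$M\ge V_z(\tau-K/\sqrt\alpha)\qquad\text{and}\qquad M\ge V_z(\tau-m_z(\tau)).$$

*Proof.* Drop the subscript $z$. Put
$$\varepsilon=\alpha^{-1/2},\qquad n=\lceil\log_2\alpha\rceil,\qquad\lambda_j=\sqrt{2^{1-j}d/\alpha}\quad(0\le j\le n),$$
so that $1/\alpha\le\lambda_n\le\sqrt{2d}/\alpha$. Let $E^v(s)=\{x\in\mathcal B(s):\theta_*(x)\ge v\}$.

*Step 1: the function $m$.* Let $N_0$ be the set given by Lemma 10 for the family $\mathcal B$, with $u=K\varepsilon$ and $\lambda=\lambda_0$. For $1\le j\le n$, let $N_j$ be the union of:

- the sets given by Lemma 10 for $E^v$, with $u=\lambda_{j-1}$ and $\lambda=\lambda_j$, over $v\in2^{-j}\{-1,0,\dots,2^j-1\}$;
- the set $\{\tau:V(\tau)-V(\tau-\lambda_j)\ge2^{-j}\}$.

By (1) and Markov's inequality,
$$|N_j|\le(2^j+1)\,2d\lambda_{j-1}+2^j\lambda_j\le4d\,2^j\lambda_{j-1}.$$
Set $m(\tau)=K\varepsilon$ on $N_0$. Elsewhere set $m(\tau)=\lambda_k$, where $k\le n$ is the largest index with $\tau\notin N_0\cup\dots\cup N_k$. Then
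$$\int_0^1m\le K\varepsilon|N_0|+\sum_{j=1}^n\lambda_{j-1}|N_j|+\lambda_n\le\frac{2dK^2+16d^2n+\sqrt{2d}}{\alpha}.$$

*Step 2: the first inequality.* We may assume $M<V(\tau)$. Then
$$\alpha w(x)^2\le V(\tau)-\theta_*(x)\qquad\text{for all }x\in S. \tag{4}$$
In particular $w\le\varepsilon$ on $S$, and (C2) gives $\mathcal B(\tau-K\varepsilon)\subseteq S$. This proves the first inequality, and also the second when $\tau\in N_0$.

*Step 3: induction over scales.* Let $\tau\notin N_0$, with $k$ as in Step 1. Put $v_j=2^{-j}(\lfloor2^jV(\tau)\rfloor-1)$. Then $2^{-j}\le V(\tau)-v_j<2^{1-j}$, so $v_j$ increases with $j$. We claim that
$$w\le\lambda_j\ \text{ on }E^{v_j}(\tau)\qquad(0\le j\le k).$$
For $j=0$ we have $E^{v_0}=\mathcal B$. By Step 2, $w\le\varepsilon\le\lambda_0/\sqrt d$ on $\mathcal B(\tau-K\varepsilon)$, and the claim follows from $\tau\notin N_0$.

Suppose the claim holds for $j-1$. By (C1), $E^{v_j}(\tau-\lambda_{j-1})\subseteq S$. On this set (4) gives $w^2\le2^{1-j}/\alpha=\lambda_j^2/d$. Since $\tau\notin N_j$, the claim holds for $j$.

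A last use of (C1) gives $E^{v_k}(\tau-\lambda_k)\subseteq S$. The supremum of $\theta_*$ on this set is $V(\tau-\lambda_k)$. This is clear for $k=0$, and for $k\ge1$ it follows from $V(\tau-\lambda_k)>V(\tau)-2^{-k}\ge v_k$. ∎

On $\mathcal E$, the value $\widetilde V_t(X_t)$ is at least the quantity $M$ for $z_t$ and $\mathcal C^c_t$. Combining Lemma 11 with (3) proves the following theorem, in which $m=\frac1T\sum_tm_{z_t}$.

**Theorem 12 (regret bound for SOP).** For every instance there is a function $m\ge0$ with $\int_0^1m\le C(d^2\log T+dK^2)/\alpha$ such that the following holds. For each $\tau\in[c_0,1]$, with probability at least $1-\delta$, SOP takes no infeasible action and
$$\mathcal R(T,\tau)\le C\sqrt{d_r\beta T}+C\alpha d\beta\log T+\min\Big\{\kappa(\tau)m(\tau)T,\ \sum_t\big[V_{z_t}(\tau)-V_{z_t}(\tau-K/\sqrt\alpha)\big]\Big\}.$$

**Corollary 13.** Let $\kappa\ge1$ and $\eta\in(0,1)$. In each case below, a suitable $\alpha$ gives regret $\widetilde{\mathcal O}(\sqrt{d_r\beta T}+\Phi)$ with probability at least $1-\delta$.

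| | Thresholds covered | $\Phi$ |
|---|---|---|
| (a) | all with $\kappa(\tau)\le\kappa$ | $(d\beta)^{1/3}(\kappa KT)^{2/3}$ |
| (b) | all with $\kappa(\tau)\le\kappa$, outside measure $\eta$ | $d(\sqrt d+K)\sqrt{\kappa\beta T/\eta}$ |
| (c) | all outside measure $\eta$, given $L$ distinct contexts | $d(\sqrt d+K)\sqrt{L\beta T}/\eta$ |
| (d) | all outside measure $\eta$ | $(d\beta)^{1/3}(KT/\eta)^{2/3}$ |

*Proof.* In (a), the sum in Theorem 12 is at most $\kappa KT/\sqrt\alpha$. In (d), it is at most $KT/(\eta\sqrt\alpha)$ outside measure $\eta$, by (1) and Markov's inequality. In (b), apply Markov's inequality to $m$. In (c), inequality (2) gives $\kappa(\tau)\le4L/\eta$ outside measure $\eta/2$, and we use (b) with $\eta/2$.

In each case, choose $\alpha$ to balance the resulting term against $\alpha d\beta$. If that value lies outside $[2,T]$, the asserted bound is already of order at least $T$. ∎

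**Remark 14.** The algorithm needs none of $K,\kappa,\eta$ to attain the $\sqrt T$ rate. With $\alpha=\sqrt T$ it has $\Phi=\big(d\beta+\kappa(\tau)(d^2+dK^2)/\eta\big)\sqrt T$ outside measure $\eta$. Also, our proofs use Definition 6 only for $\tau-s\ge1/\alpha$. They therefore cover discrete action sets whose value functions have small jumps.

### 4.3 Lower Bound

In the next theorem the rewards are known, the cost noise is standard Gaussian, and all feasible actions are reachable with $K=1$. The bounds apply to every algorithm that is $(1/T)$-safe under each member of $\mathcal G_c$, even one designed for the given threshold.

**Theorem 15.** Let $T\ge64$.

1. For $1\le\kappa\le\sqrt{T/8}$, there is an instance with one context, three actions, $|\mathcal G_c|=2$, $d=1$ and $\kappa(1/2)\le\kappa$, on which
$$\mathbb E\,\mathcal R(T,1/2)\ge\tfrac18(\kappa T)^{2/3}-1 .$$
2. For $L\le T^{1/3}/4$ dividing $T$, there is an instance with $L$ contexts, $|\mathcal G_c|=2$, $d=1$ and $\kappa(\cdot)\le4L/3$, on which
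$$\mathbb E\,\mathcal R(T,\tau)\ge\tfrac23\sqrt{LT}-1$$
for a set of thresholds of measure $1/8$.
3. Let $p$ be an odd prime, let $n$ be a multiple of $p$ with $p^2\le n\le\sqrt T/(8p)$, and put $\eta=np/(2\sqrt T)$. There is an instance with one context, $|\mathcal G_c|\le p^2+1$ and $d=\mathcal O(p\log T)$, on which
$$\mathbb E\,\mathcal R(T,\tau)\ge\frac{p\sqrt T}{8\eta}-1$$
for a set of thresholds of measure at least $\eta$.

*Proof.* See Appendix B. ∎

Parts 1 and 2 give all the lower bounds in Section 3.1. The largest $\kappa$ in part 1 gives linear regret, and the largest $L$ in part 2 gives $T^{2/3}$.

Part 3 shows that the factor $1/\eta$ in Corollary 13(c) is necessary. It also shows that the regret must grow almost linearly in $d$. This separates our setting from the in-expectation one, where Pacchiano et al. (2025) obtain a $\sqrt d$ dependence for finite classes.

## 5. Extension to Reinforcement Learning

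### 5.1 Setting

The agent now plays $T$ episodes of $H$ steps. A state $z$ includes the step index and has an action set $\mathcal A_z$ and seeds $\mathcal A^0_z$, as before. We let each action record the state in which it is taken. After action $x$, the agent observes $\mu_*(x)$ plus noise as in Assumption 1. The reward and the next state are drawn from an unknown kernel $P_*(\cdot\mid x)$.

The state space is arbitrary, and the initial states $z_1,\dots,z_T$ are fixed in advance. All $TH$ actions must be feasible with probability at least $1-\delta$.

**Assumption 16 (model class).** The kernel $P_*$ belongs to a known finite class $\mathcal P$. Under each member of $\mathcal P$, rewards are nonnegative and sum to at most 1 per episode.

Let $h_P(x)$ be the total variation distance between $P(\cdot\mid x)$ and $P_*(\cdot\mid x)$. In the spirit of Osband and Van Roy (2014), set
$$d_p=\max\{1,\dim(\{h_P:P\in\mathcal P\},1/T)\},\qquad\beta_p=\log(|\mathcal P|/\delta).$$

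Policies may depend on the states, actions and rewards of the current episode. Let $\Pi(s)$ be the set of policies that choose from $\mathcal B_z(s)$ in every state $z$. Let $V_z(s)$ be the optimal value from $z$ over $\Pi(s)$. We assume that it is attained at all states by a policy $\pi^s$.

The shadow price is given by Definition 6, with $z$ ranging over all states. The regret is $\sum_t[V_{z_t}(\tau)-J_{z_t}(\pi_t)]$, where $J_z(\pi)$ is the expected total reward of $\pi$ from $z$.

### 5.2 Algorithm

The set $\mathcal C_t^c$ is built from all cost observations before episode $t$, with $n=TH$ in Lemma 8. For a trajectory with actions $X_1,\dots,X_H$, let $W=\max_hw(X_h)$. We write $W_t$ when the width is $w_t$. Let $\Lambda_t(P)$ be the log-likelihood under $P$ of the rewards and transitions seen before episode $t$.

> **Algorithm 2: SOP for Reinforcement Learning (SOP-RL)**
>
> **Input:** threshold $\tau$ and $\alpha\in[2,T]$. For $t=1,\dots,T$:
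>
> 1. Form $\mathcal C_t^c$ and $\mathcal P_t=\{P:\Lambda_t(P)\ge\max_{P'}\Lambda_t(P')-2\beta_p\}$.
> 2. Over models $P\in\mathcal P_t$ and policies $\pi$ that use only certified actions, choose $(P_t,\pi_t)$ to maximize the expected *score* from $z_t$,
> $$\mathbb E^\pi_P\big[\text{total reward}+\min\{2,\alpha W_t^2\}\big].$$
> 3. Run $\pi_t$.

### 5.3 Regret Analysis

**Theorem 17 (regret bound for SOP-RL).** SOP-RL is $\delta$-safe at every threshold. For every instance and every $\kappa\ge1$, there is a function $e\ge0$ with
$$\int_0^1e\le\frac{C\kappa(d^5+d^2K^2)\log^3T}{\alpha} \tag{5}$$
such that, whenever $\kappa(\tau)\le\kappa$,
$$\mathbb E\,\mathcal R(T,\tau)\le CH\sqrt{d_p\beta_pT}+C\alpha d\beta\log T+Te(\tau)+2\delta T .$$
For every $\tau$, the bound also holds with $\sum_t[V_{z_t}(\tau)-V_{z_t}(\tau-K\sqrt{2/\alpha})]$ in place of $Te(\tau)$.

Take $\delta=1/T$ and argue as in Corollary 13. For all thresholds with $\kappa(\tau)\le\kappa$ outside measure $\eta$, this gives
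$$\mathbb E\,\mathcal R(T,\tau)=\widetilde{\mathcal O}\Big(H\sqrt{d_p\beta_pT}+d^{3/2}(d^{3/2}+K)\sqrt{\kappa\beta T/\eta}\Big).$$
The other three cases follow in the same way, with $L$ the number of states. Theorem 15 applies with $H=1$.

Lemma 11 cannot be applied state by state. Each state has its own exceptional thresholds, and the agent's choices may lead to exactly those states for which $\tau$ is exceptional. We instead transfer *probabilities* between policies.

**Lemma 18 (transfer for distributions).** Let $(\mathcal Q(s))_{s\in\mathbb R}$ be a nondecreasing family of sets of trajectory distributions, and let $u,\rho>0$ and $\lambda\ge1/T$. There is a Borel set $N$ with $|N|\le6du$ such that, for all $\tau\notin N$ and all $\mathcal C\subseteq\mathcal G_c$,
$$\sup_{Q\in\mathcal Q(\tau-u)}Q\big(W>\lambda/\sqrt d\big)\le\frac\rho{3d}\quad\Longrightarrow\quad\sup_{Q\in\mathcal Q(\tau)}Q(W>\lambda)\le\rho .$$

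*Proof.* Suppose the implication fails at thresholds $\tau_1<\dots<\tau_{3d}$ that are at least $u$ apart. Let $\mathcal C_k$ and $Q_k\in\mathcal Q(\tau_k)$ witness the failures, and let $W_k$ be the maximal width under $\mathcal C_k$. Then
$$Q_k(W_k>\lambda)>\rho,\qquad Q_i\big(W_k>\lambda/\sqrt d\big)\le\frac\rho{3d}\quad(i<k).$$

Independently for each $k$, draw from $Q_k$ a sample whose size is Poisson with mean $1/\rho$. Let $G_k$ be the event that sample $k$ contains a trajectory with $W_k>\lambda$, and no earlier sample contains one with $W_k>\lambda/\sqrt d$. By independence,
$$\sum_{k=1}^{3d}\mathbb P(G_k)\ge(1-e^{-1})\sum_{k=1}^{3d}e^{-(k-1)/(3d)}\ge3d(1-e^{-1})^2>d .$$

Hence some outcome lies in $d+1$ of these events. For each of those indices $k$, pick an action $x_k$ in sample $k$ and $h_k\in\mathcal C_k-\mathcal C_k$ with $|h_k(x_k)|>\lambda$. On the previously picked actions, $|h_k|\le\lambda/\sqrt d$. This contradicts the definition of $d$. We conclude as in Lemma 10. ∎

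A second difficulty is that a good policy may propose uncertified actions in rare states. We repair it through a sequence of increasingly cautious fallbacks. The more cautious a fallback is, the more rarely it is needed.

**Lemma 19 (optimism in RL).** Fix an initial state, with value function $V$, and let $\kappa\ge1$. For $\mathcal C\ni\mu_*$, let $M$ be the supremum of the expected score under $P_*$ over policies that use only certified actions. Then
$$M\ge V(\tau-K\sqrt{2/\alpha}).$$
Moreover, there is a Borel function $e$, independent of $\mathcal C$ and satisfying (5), such that $M\ge V(\tau)-e(\tau)$ whenever $\kappa(\tau)\le\kappa$.

*Proof.* All probabilities are under $P_*$, and $J(\pi)$ is the expected total reward from the given state. Put
$$\varepsilon=\sqrt{2/\alpha},\qquad r=12d,\qquad\lambda_j=K\varepsilon r^{-j},\qquad c=\min\{\alpha,\,d/\lambda_1^2\},\qquad n=\lceil\log_2\alpha\rceil .$$
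Throughout, $\omega$ ranges over $[0,\lambda_1/\sqrt d]$, so $c\omega^2\le\min\{1,\alpha\omega^2\}$. Call $\pi\in\Pi(\tau)$ *$j$-admissible* if each action it takes, in a state $z$, is certified or belongs to $\mathcal B_z(\tau-\lambda_j)$.

*Step 1: the last fallback.* We show that every 0-admissible $\pi$ satisfies
$$M\ge J(\pi)+c\omega^2\,\mathbb P^\pi(W>\omega). \tag{6}$$
Call a state *rich* if it has a certified action of width greater than $\varepsilon$. In every other state, (C2) shows that the action of $\pi$ is certified. Consider the policy that follows $\pi$ until the first rich state, takes such an action there, and then takes seeds. It uses only certified actions.

Couple this policy with $\pi$. If no rich state occurs, the trajectories agree and the bonus is at least $c\omega^2\mathbf 1\{W>\omega\}$. Otherwise the bonus is 2, which is at least the total reward of $\pi$ plus $c\omega^2$. This proves (6).

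Taking $\pi=\pi^{\tau-\lambda_0}$ gives the first assertion. If $\lambda_0>1$, then $K^2/\alpha>1/2$ and $e\equiv1$ gives the second. So assume $\lambda_0\le1$.

*Step 2: scales and exceptional thresholds.* Fix $\sigma\ge\lambda_0$. Set $\rho_0=0$ and, for $j\ge1$,
$$\Delta_j=\frac{\lambda_{j-1}}\sigma\le1,\qquad\rho_j=\frac{18d^2\Delta_j}{c\lambda_j^2},\qquad\ell=\kappa\rho_j\lambda_{j-1}=\frac{18\kappa d^2r^2}{c\sigma}.$$
Note that $\ell$ does not depend on $j$, and that $\rho_{j-1}\le\rho_j/r$.

Let $k$ be the largest $j\ge1$ with $\Delta_j\ge n\ell$, or $k=0$ if there is none. If $k\ge1$, then $\lambda_k\ge\sigma\ell/r\ge1/\alpha$. It follows that $r^k\le\alpha$, so $k\le n$.

Let $\Pi^v(s)=\{\pi\in\Pi(s):J(\pi)\ge v\}$. Define $N_\sigma$ as the union of:

- the sets given by Lemma 18 for the trajectory distributions of $\Pi^v$, with $(u,\lambda,\rho)=(\lambda_{j-1},\lambda_j,\rho_j)$, over $1\le j\le k$ and $v\in\Delta_j\{-1,0,\dots,\lfloor1/\Delta_j\rfloor-1\}$;
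- the set $\{\tau:V(\tau)-V(\tau-\lambda_k)>\Delta_{k+1}\}$.

There are at most $2/\Delta_j$ values of $v$ at scale $j$, so each scale contributes measure at most $12d\sigma$. By (1), the last set has measure at most $\sigma$. Thus $|N_\sigma|\le13dn\sigma$.

*Step 3: induction over scales.* Let $\tau\notin N_\sigma$ satisfy $\kappa(\tau)\le\kappa$. We prove
$$M\ge V(\tau)-2n\ell. \tag{7}$$
We may assume $M<V(\tau)$. Put $v_0=-\infty$ and $v_j=\Delta_j(\lfloor V(\tau)/\Delta_j\rfloor-1)$. For $1\le j\le k$,
$$\Delta_j\le V(\tau)-v_j<2\Delta_j,\qquad v_j-v_{j-1}\ge(r-2)\Delta_j\ge\ell .$$
Consider the following two statements.

- **(A$_j$)** Every $j$-admissible $\pi$ with $J(\pi)\ge v_j$ satisfies, for all $\omega$,
$$M\ge J(\pi)-j\ell+c\omega^2\big[\mathbb P^\pi(W>\omega)-2\rho_j\big].$$
- **(B$_j$)** Every $\pi\in\Pi^{v_j}(\tau)$ satisfies $\mathbb P^\pi(W>\lambda_j)\le\rho_j$.

Statement (A$_0$) is (6). Let $1\le j\le k$ and assume (A$_{j-1}$).

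To prove (B$_j$), take $\pi\in\Pi^{v_j}(\tau-\lambda_{j-1})$. This policy is $(j-1)$-admissible, and
$$M-J(\pi)+(j-1)\ell\le2\Delta_j+n\ell\le3\Delta_j .$$
Hence (A$_{j-1}$) with $\omega=\lambda_j/\sqrt d$ gives
$$\mathbb P^\pi\big(W>\lambda_j/\sqrt d\big)\le2\rho_{j-1}+\frac{3d\Delta_j}{c\lambda_j^2}\le\frac{\rho_j}{6d}+\frac{\rho_j}{6d}=\frac{\rho_j}{3d}.$$
Since $\tau\notin N_\sigma$, Lemma 18 yields (B$_j$).

To prove (A$_j$), let $\pi$ be $j$-admissible with $J(\pi)\ge v_j$. Let $\pi'$ follow $\pi$ until $\pi$ first proposes an action of width greater than $\lambda_j$. Instead of taking that action, $\pi'$ follows $\pi^{\tau-\lambda_{j-1}}$ from then on. By (C1), all actions before the switch are certified, so $\pi'$ is $(j-1)$-admissible.

By (B$_j$), the switch has probability at most $\rho_j$. A switch in state $z$ loses at most $V_z(\tau)-V_z(\tau-\lambda_{j-1})\le\kappa\lambda_{j-1}$ in expected reward. Therefore
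$$J(\pi')\ge J(\pi)-\ell\ge v_{j-1},\qquad\mathbb P^{\pi'}(W>\omega)\ge\mathbb P^\pi(W>\omega)-\rho_j .$$
Applying (A$_{j-1}$) to $\pi'$ and using $\rho_j+2\rho_{j-1}\le2\rho_j$ gives (A$_j$).

Finally, $\pi^{\tau-\lambda_k}$ is $k$-admissible, and its value is at least $V(\tau)-\Delta_{k+1}\ge v_k$. Statement (A$_k$) with $\omega=0$ gives $M\ge V(\tau)-\Delta_{k+1}-k\ell$. Since $\Delta_{k+1}<n\ell$, this proves (7).

*Step 4: integration.* Write $2n\ell=B/\sigma$, where $B=36n\kappa d^2r^2/c$. Let $\sigma_i=2^i\lambda_0$ for $0\le i\le n$, so that $\sigma_n\ge1$. Set $e(\tau)=\kappa\lambda_0$ on $N_{\sigma_0}$. Elsewhere set $e(\tau)=B/\sigma_i$, where $i$ is the largest index with $\tau\notin N_{\sigma_0}\cup\dots\cup N_{\sigma_i}$.

Step 1 and (7) show that $M\ge V(\tau)-e(\tau)$ when $\kappa(\tau)\le\kappa$. Moreover,
$$\int_0^1e\le\kappa\lambda_0|N_{\sigma_0}|+\sum_{i=1}^n\frac{B\,|N_{\sigma_i}|}{\sigma_{i-1}}+B\le13dn\kappa\lambda_0^2+26dn^2B+B .$$
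Substituting $\lambda_0^2=2K^2/\alpha$ and $1/c\le(1+K^2/d^3)/\alpha$ gives (5). ∎

*Proof of Theorem 17.* Safety follows from Lemma 8. Let $\mathcal E_t$ be the event that, at the start of each episode $t'\le t$,

- $\mu_*\in\mathcal C^c_{t'}$ and $P_*\in\mathcal P_{t'}$, and
- for each $P\in\mathcal P_{t'}$, the sum of $h_P^2$ over all earlier actions is at most $4\beta_p$.

This event is determined before episode $t$. By Lemma 8 and Lemma 20 in Appendix A, it has probability at least $1-2\delta$.

On $\mathcal E_t$, the expected score of $\pi_t$ under $P_t$ is at least the quantity $M$ of Lemma 19, which we call $M_t$. Scores lie in $[0,3]$. Coupling $P_t$ and $P_*$ step by step gives
$$M_t\le J_{z_t}(\pi_t)+\mathbb E^{\pi_t}_{P_*}\Big[\alpha W_t^2+3\sum_{h=1}^Hh_{P_t}(X_{t,h})\Big].$$

Lemma 9, applied to the widest action of each episode, gives $\sum_tW_t^2\le Cd\beta\log T$. Applied to the actions at a fixed step $h$, it gives $\sum_t\mathbf 1_{\mathcal E_t}h_{P_t}(X_{t,h})\le C\sqrt{d_p\beta_pT}$. Episodes in which $\mathcal E_t$ fails contribute at most $2\delta T$ to the expected regret.

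The two lower bounds on $M_t$ in Lemma 19 now give the two claims, with $e$ the average of the functions for $z_1,\dots,z_T$. ∎

## 6. Conclusions

At typical thresholds, a bound on the shadow price can replace both linearity and star-convexity in stage-wise constrained learning, once the benchmark is restricted to reachable actions. This holds in contextual bandits and in RL, and the dependence on $\kappa$ and $T$ is optimal. The lower bounds show that neither the exceptional thresholds nor the dependence on $\kappa$ can be removed.

Two questions remain. We have not determined the optimal power of the eluder dimension at typical thresholds. It lies between $1$ and $3/2$ for bandits, and between $1$ and $3$ for RL. Also, our guarantees are statistical, and the optimization steps may be intractable for general classes.

## Appendix A. Supporting Proofs

**Proof of Proposition 7.** For part 1, let $Q$ be the connected set and let $S$ be $(\varepsilon,s+K\varepsilon)$-closed. The function
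$$\varphi(x)=\sup\{\mu(x):\mu\in\mathcal G_c,\ \sup\nolimits_S|\mu-\mu_*|\le\varepsilon\}$$
is continuous by equicontinuity. We have $\varphi\le s+\varepsilon$ on $Q\cap S$, and $\varphi(x)<s+2\varepsilon$ implies $x\in S$. Hence
$$Q\cap S=Q\cap\{\varphi\le s+\varepsilon\}=Q\cap\{\varphi<s+2\varepsilon\}.$$
This set is nonempty, and it is both open and closed in $Q$. So it equals $Q$.

For part 2, any $\mu$ within $\varepsilon$ of $\mu_*$ on the seeds satisfies $\mu(x)\le\mu_*(x)+K\varepsilon$ for all $x\in\mathcal A_z$.

For part 3, let $x_0$ be the seed. For $s\ge c_0$, the actions of cost at most $s$ form a star-convex set around $x_0$, so part 1 applies. Let $s\in[c_0,\tau]$ and $\gamma=\frac{s-c_0}{\tau-c_0}$. Replacing a feasible $x$ by $x_0+\gamma(x-x_0)$ gives cost at most $s$ and loses reward at most $\frac{\tau-s}{\tau-c_0}(1-r_0)$. For $s<c_0$, use $V_z(s)\ge r_0$. ∎

**Proof of Lemma 9.** Fix $\varepsilon\in[1/T,1]$ and go through the indices with $|h_t(x_t)|>\varepsilon$ in order. Put $x_t$ in the first bucket on which the sum of $h_t^2$ is at most $\varepsilon^2$. At most $b/\varepsilon^2+1$ buckets are used, and each holds at most $D$ points by Definition 4. So there are at most $\min\{T,2bD/\varepsilon^2\}$ such indices. Integrating this tail bound gives both claims. ∎

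The following likelihood bound is standard (see, e.g., Agarwal et al., 2020).

**Lemma 20.** With probability at least $1-\delta$, for all $t$, we have $P_*\in\mathcal P_t$, and every $P\in\mathcal P_t$ satisfies $\sum_{t'<t}\sum_hh_P(X_{t',h})^2\le4\beta_p$.

*Proof.* Given action $x$, the square root of the likelihood ratio of $P$ to $P_*$ has mean at most $1-h_P(x)^2/2$. Hence
$$\exp\Big(\tfrac12\Big[\Lambda_t(P)-\Lambda_t(P_*)+\sum_{t'<t}\sum_hh_P(X_{t',h})^2\Big]\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, with probability at least $1-\delta$ the bracket is at most $2\beta_p$ for all $t$ and $P$. Both claims follow from the definition of $\mathcal P_t$. ∎

## Appendix B. Lower Bounds

We use a standard change of measure (see Kaufmann et al., 2016). The *gap* of $x$ in round $t$ is $V_{z_t}(\tau)-\theta_*(x)$.

**Lemma 21.** In the setting of Theorem 15, let $\mu'\in\mathcal G_c$ and $a_t,b\ge0$. Suppose that every $x\in\mathcal A_{z_t}$ with $\mu'(x)\le\tau$ has gap at least
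$$\max\{a_t,\ b(\mu'(x)-\mu_*(x))^2\}.$$
Then $\mathbb E\,\mathcal R(T,\tau)\ge\min\{\frac12\sum_ta_t,\ b\}-1$.

*Proof.* A negative gap requires an infeasible action, so negative gaps contribute at least $-1$ in expectation. It remains to bound the positive gaps.

Let $\nu$ be the first round with $\mu'(X_\nu)>\tau$, or $T+1$ if there is none. Under $\mu'$, the event $\{\nu\le T\}$ has probability at most $1/10$. If its probability under $\mu_*$ is at most $1/2$, the positive gaps total at least $\frac12\sum_ta_t$ in expectation.

Otherwise, apply the data-processing inequality to the history up to the choice of $X_\nu$. This gives
$$\tfrac12\,\mathbb E\sum_{t<\nu}(\mu'(X_t)-\mu_*(X_t))^2\ge\mathrm{kl}\big(\tfrac12,\tfrac1{10}\big)>\tfrac12 ,$$
so the positive gaps total at least $b$ in expectation. ∎

**Proof of Theorem 15.** Actions are listed as (reward, cost). In each instance, Proposition 7(2) holds with $K=1$, and the seeds have cost at most $1/2$ under every member of $\mathcal G_c$.

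*Part 1.* Let $u=(\kappa T)^{-1/3}$, so that $u\le1/4$ and $\kappa u\le1/2$. The seeds are $(\frac12,0)$ and $(0,\vartheta)$. The third action is $(\frac12+\kappa u,\ \frac12-u+\vartheta)$. Take $\vartheta=0$ for $\mu_*$ and $\vartheta=2u$ for $\mu'$.

Then $\kappa(1/2)\le\kappa$, and only the seeds are feasible under $\mu'$ at $\tau=1/2$. Lemma 21 applies with $a_t=\kappa u$ and $b=1/(8u^2)$.

*Part 2.* Let $q=1/(4L)$ and $u=\sqrt{L/T}\le q/2$. For $0\le i<L$, put $s_i=\frac12+iq$, and let context $i$ occur $T/L$ times. Its seeds are $(\frac13,0)$ and $(0,\vartheta)$, and its other actions are
$$\Big(\frac{1+a}3,\ \ s_i+aq+\vartheta\,\mathbf 1\{a\le1\}\Big),\qquad a\in[0,2].$$
Take $\vartheta=0$ for $\mu_*$ and $\vartheta=u$ for $\mu'$. Each value function is Lipschitz with constant $1/(3q)=4L/3$.

Let $\tau\in[s_i+q/2,\,s_i+q)$. These intervals have total measure $1/8$. In context $i$, every action that is feasible under $\mu'$ has gap at least $u/(3q)$. In a context of smaller index, the optimal value is at least $5/6$, while actions whose cost involves $\vartheta$ have reward at most $2/3$. In a context of larger index, only the seeds are feasible, and $(0,\vartheta)$ has gap $1/3$.

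Since $u/(3q)\le1/6$, Lemma 21 applies with $b=1/(3qu)$, with $a_t=u/(3q)$ in context $i$, and with $a_t=0$ elsewhere. Both $b$ and $\sum_ta_t$ equal $\frac43\sqrt{LT}$.

*Part 3.* We use the mutually unbiased bases of Wootters and Fields (1989). For $i\equiv j_1p+j_0\pmod{p^2}$ with $0\le j_0,j_1<p$, define $\phi_i\in\mathbb C^p$ by
$$\phi_i(l)=p^{-1/2}\exp\big(2\pi\mathrm i\,(j_1l^2+j_0l)/p\big),\qquad 0\le l<p .$$
Distinct vectors with the same $j_1$ are orthogonal. Vectors with different $j_1$ have inner product of modulus $p^{-1/2}$, by the quadratic Gauss sum. Let $\gamma_{ki}=\operatorname{Re}\langle\phi_k,\phi_i\rangle$ and $u=p/\sqrt T\le1/(8n)$.

Under $\mu_*$, the seeds are distinct actions $x_i=(0,\frac14)$ for $0\le i<p^2$. The other actions are
$$y_i=\Big(\frac12+\frac i{2n},\ \ \frac12+\frac i{4n}\Big),\qquad0\le i<n .$$
The alternative $\mu_k$ adds $u\gamma_{ki}$ to the costs of $x_i$ and $y_i$. There are at most $p^2$ distinct alternatives. Differences of members of the class are bounded linear functions of features in $\mathbb R^{2p}$, so $d=\mathcal O(p\log T)$ (Russo and Van Roy, 2013).

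Take $k<n$ with $(k\bmod p)\ge(p-1)/2$, and let $\tau\in[\mu_*(y_k),\,\mu_*(y_k)+u)$. These thresholds have total measure at least $nu/2=\eta$. The optimal action is $y_k$, and under $\mu'=\mu_k$ every $y_i$ with $i\ge k$ is infeasible.

For $i<k$ we have $\gamma_{ki}=0$ if $k-i<p/2$, and $\gamma_{ki}^2\le1/p$ if $k-i<p^2$, and $\gamma_{ki}^2\le1$ always. In all cases $\gamma_{ki}^2\le2(k-i)/p^2$. The gap of $y_i$ therefore satisfies
$$\frac{k-i}{2n}\ge\frac{p^2\gamma_{ki}^2}{4n}=\frac T{4n}(u\gamma_{ki})^2 .$$
The same bound holds for the seeds, whose gap is at least $1/2\ge p^2/(4n)$. Lemma 21 with $a_t=1/(2n)$ and $b=T/(4n)$ gives regret at least $T/(4n)-1=p\sqrt T/(8\eta)-1$. ∎
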